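# The constant in the $O(1/t)$ rate of the averaged stochastic subgradient method is PSPACE-hard to approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks how much the weighted average of Lacoste-Julien, Schmidt and Bach gains on a given support vector machine. Written with the actual second moments of the subgradients, their $O(1/t)$ proof is asymptotically exact on every training set, except for its use of Jensen's inequality. We show that the loss in that step is PSPACE-hard to estimate. It is even PSPACE-hard to tell whether the average is eventually worse than the last iterate, or better by an exponentially large factor. The reason is that, with independent uniform sampling and from any starting point, the rescaled error can carry out an arbitrary polynomial-space computation.

## 1 Introduction

We consider the support vector machine (SVM) objective
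$$f(w)=\frac\mu2\|w\|^2+\frac1n\sum_{i=1}^n\max\{0,1-w^\top z_i\},\qquad z_i=y_ix_i,$$
with minimizer $w^*$ and minimum $f^*$. As in [1], it is minimized by the recursion
$$w_t=w_{t-1}-\gamma_tg_t,\qquad g_t=\mu w_{t-1}-\chi_tz_{i_t},$$
where

- (a) the indices $i_t$ are independent and uniform, and generate the filtration $(\mathcal F_t)$,
- (b) $\chi_t=1$ if $w_{t-1}^\top z_{i_t}<1$ (we say that the example *fires*), and $\chi_t=0$ otherwise,
- (c) $\gamma_t=\frac{2}{\mu(t+1)}$.

Let $\bar w_T=\frac{2}{(T+1)(T+2)}\sum_{t=0}^T(t+1)w_t$, and define the normalized errors
$$C_T=\mu T\,\big[\mathbb Ef(w_T)-f^*\big],\qquad \bar C_T=\mu T\,\big[\mathbb Ef(\bar w_T)-f^*\big].$$
Lacoste-Julien, Schmidt and Bach [1] prove that $\bar C_T\le 2B^2$ whenever $\mathbb E\|g_t\|^2\le B^2$, and they compare the two errors on six data sets.

Can the outcome of such a comparison, for large $T$, be predicted from the data? For smooth objectives, constants of this kind are explicit functions of the Hessian and the noise covariance at $w^*$ [2, 3]. For the SVM, $w^*$ and the local shape of $f$ are computable in polynomial time, so one might expect a similar formula. We show that no efficiently computable one exists unless P = PSPACE.

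## 2 Motivating example

The weights $t+1$ have a simple meaning in terms of the rescaled error $v_t=(w_t-w^*)/\gamma_t$. Direct substitution gives
$$v_t=\Big(1-\frac1t\Big)v_{t-1}+\chi_tz_{i_t}-\mu w^*,\tag{1}$$
$$\bar w_T-w^*=\frac{4}{\mu(T+2)}\,\bar v_T,\qquad \bar v_T=\frac1{T+1}\sum_{t=0}^Tv_t.\tag{2}$$
An example on the margin ($z^\top w^*=1$) fires, when sampled, exactly if $z^\top v_{t-1}<0$. So the weighted average records the plain time average of a perceptron-like process.

Informally, take two examples on the margin with components $+1$ and $-1$ along a coordinate $\xi$ of $v$, and negligible components elsewhere. Ignore the factor $1-1/t$. Then $\xi$ jumps between two values $\psi\in(-1,0)$ and $\psi+1$, and spends half of the time at each. The last iterate pays for the mean of $|\xi|$, which is $1/2$ for every $\psi$. The average pays for the absolute value of the mean, which is $|\psi+1/2|$.

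The two examples never change $\psi$, so a much smaller third example can steer it. We will connect such an example to the output of a computer built from other small examples.

## 3 Convergence analysis

Write $f(w)=P(w)+\frac\mu2\|w-w^*\|^2$, where $P$ is convex and polyhedral.

### 3.1 Classical analysis

We first locate the slack in the proof of [1]. In this subsection, constants may depend on the instance. For any subgradient,
$$f'(w)^\top(w-w^*)=f(w)-f^*+\frac\mu2\|w-w^*\|^2+\eta(w),$$
where $\eta(w)=P'(w)^\top(w-w^*)-P(w)+P(w^*)$. This remainder grows at most linearly. It also vanishes near $w^*$, where $P$ is affine along rays from $w^*$. Hence $\eta(w)=O(\|w-w^*\|^4)$.

Let $d_t=\|w_t-w^*\|^2$. The $g_t$ are bounded, so strong convexity gives
$$\mathbb Ed_t^2\le(1-4\mu\gamma_t)\mathbb Ed_{t-1}^2+O(\gamma_t^2\,\mathbb Ed_{t-1}+\gamma_t^4).$$
Since $\mathbb Ed_t=O(1/t)$ by [1], we get $\mathbb Ed_t^2=O(t^{-2})$. Expanding $d_t$ therefore yields
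$$t\big[\mathbb Ef(w_{t-1})-f^*\big]=\frac{\mathbb E\|g_t\|^2}{\mu}+\frac\mu4\big[t(t-1)\mathbb Ed_{t-1}-t(t+1)\mathbb Ed_t\big]+O(1/t),$$
and after summation,
$$\frac{2}{T(T+1)}\sum_{t=1}^Tt\big[\mathbb Ef(w_{t-1})-f^*\big]+\frac\mu2\mathbb Ed_T=\frac{2}{\mu T(T+1)}\sum_{t=1}^T\mathbb E\|g_t\|^2+O\Big(\frac{\log T}{T^2}\Big).$$
So the telescoping argument is asymptotically an identity. What remains is Jensen's inequality, which moves the average inside $f$.

### 3.2 New analysis

**Theorem.** *Fix a language in PSPACE. Given a word and an integer $k\ge1$, one can compute, in time polynomial in $k$ and the length of the word, a rational training set with $\|z_i\|\le2$, a rational $\mu>0$ and an integer $T_0$ with the following property. Let $\alpha=1$ if the word is in the language, and $\alpha=0$ otherwise. For every $w_0$ and every $T\ge T_0(1+\|w_0\|)$,*
$$\Big|C_T-\frac1{12}\Big|\le2^{-k},\qquad\Big|\bar C_T-\frac\alpha9\Big|\le2^{-k}.$$
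*For fixed $k$, one can also require that $\mu=1/n$ and that all numerators and denominators in the data be polynomially bounded.*

From now on, constants in $O(\cdot)$ are absolute. Section 4 builds a training set from three integers. Two of them, $m$ and $n$, are polynomial in the length of the word. The third, $D$, is any multiple of $n$ that exceeds a large constant times $n^4$.

There are orthonormal vectors $e_0,e$ such that, with $\nu=D^{-30}$ and $\mu=\nu^2/2$, the following hold.

- **(P1)** $w^*=e_0/\nu$. One twelfth of the examples equal $\nu e_0+e$, one twelfth equal $\nu e_0-e$, and the others have norm $O(1/D)$.
- **(P2)** $\mathbb E\|v_t\|^2=O(D^{124})$ for all $t\ge1$.
- **(P3)** For all $t\ge t_0=4^mD^{O(1)}$, we have $\mathbb E[(1+\|v_t\|)1_{v_t\notin\mathcal G}]=O(1/D)$. Here $\mathcal G$ consists of two balls of radius $O(1/D)$ around the points $(\frac\alpha3\pm\frac12)e$.

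*Proof of the theorem from (P1)–(P3).* Let $S_t=1$ if $e^\top v_t>0$, and $S_t=-1$ otherwise. By (P3),
$$\mathbb E\big\|v_t-(\tfrac\alpha3+\tfrac12S_t)e\big\|=O(1/D)\qquad(t\ge t_0).\tag3$$
If $t>t_0$ and $v_{t-1}\in\mathcal G$, the sign changes exactly when the sampled example is $\nu e_0-S_{t-1}e$. Thus
$$\mathbb E(S_t\mid\mathcal F_{t-1})=\tfrac56S_{t-1}+O(1_{v_{t-1}\notin\mathcal G}).$$

Take $T\ge T_0(1+\|w_0\|)$, where $T_0$ is $t_0$ times a large fixed power of $D$. Iterating the last display gives $\mathbb ES_T=O(1/D)$. Summing it expresses $\frac16\sum_{t_0\le t<T}S_t$ as a martingale with bounded increments, plus $O(1+\sum_t1_{v_t\notin\mathcal G})$. Hence $\mathbb E|\sum_{t_0\le t\le T}S_t|=O(T/D)$. We use (3) for $t\ge t_0$, and (P2) with $\|v_0\|\le1+\|w_0\|$ for the earlier terms, to obtain
$$\mathbb E|e^\top v_T|=\tfrac12+O(1/D),\qquad \mathbb E\big\|\bar v_T-\tfrac\alpha3e\big\|=O(1/D).$$

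By (P1), the function $P$ is 2-Lipschitz, and for every $\gamma>0$ and every $v$, with $\xi=e^\top v$,
$$f(w^*+\gamma v)-f^*=\gamma\Big[\frac{|\xi|}{12}+O\Big(\frac{|\xi|}D+\|v-\xi e\|\Big)\Big]+\frac{\mu\gamma^2}2\|v\|^2.$$
We apply this to $v_T$ with $\gamma=\gamma_T$, and to $\bar v_T$ with the factor in (2). The quadratic term is negligible by (P2), so
$$C_T=\tfrac1{12}+O(1/D),\qquad\bar C_T=\tfrac\alpha9+O(1/D).$$

Now take $D$ of order $n^42^k$. The entries of the data will be multiples of $1/(300mD^{30})$, which gives the claims about their size. For fixed $k$, repeating every example $2D^{60}/n$ times makes the sample size equal to $1/\mu$. This changes neither $f$ nor the law of the iterates. ∎

Since $0<\frac1{12}<\frac19$, it is PSPACE-hard to decide whether averaging eventually helps. It is also PSPACE-hard to approximate $\limsup_T\bar C_T$ within a factor $2^{s^c}$ on inputs of $s$ bits, for some $c>0$. When $\alpha=1$, the bound of [1] with $B^2=4\mathbb E\|z\|^2\approx2/3$ is tight up to a factor of about 12.

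## 4 Construction

### 4.1 A computation that restarts itself

Unlucky samples will occasionally destroy any stored information, so we need a computation that recovers from every state.

Take a polynomial-space Turing machine for the language. Encode its configurations with a constant number of bits per tape cell, so that each new bit depends on a constant number of old bits. Extend this update arbitrarily to invalid encodings. We may assume that halting configurations are fixed and display the answer in a designated bit.

Add an output bit $X_1$ and a cyclic binary counter whose period exceeds the running time. Define $\Phi:\{0,1\}^m\to\{0,1\}^m$ as follows. It always increments the counter. If the counter was zero, it copies the answer bit to $X_1$ and writes the initial configuration. Otherwise it keeps $X_1$ and performs one step of the machine.

Every periodic point of $\Phi$ has $X_1=\alpha$. So every orbit has $X_1=\alpha$ from iteration $2^m$ on.

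Each coordinate $\Phi_j$ depends on a constant number of bits and on one conjunction of counter literals. It is therefore a disjunction of polynomially many *terms*, each a nonempty conjunction of distinct literals. We give every $\Phi_j$ at least one term, a contradictory one if necessary.

### 4.2 The training set

Besides $e_0$, the space has one coordinate for each of the following *variables*. The coordinate of $v$ associated with a variable $x$ is $\sigma_xx$, where $\sigma_x$ is the *scale* of $x$.

- The output $\xi$, with scale $1$ and unit vector $e$.
- A clock $u$ and a reference level $c$, with scale $D^{-1}$.
- The $3m$ *registers* $a_j,a_{\bar j},b_j$ ($1\le j\le m$), with scale $D^{-9}$. The indices $j$ and $\bar j$ stand for the literals $X_j$ and $\neg X_j$.

We also write $\beta=\nu e_0^\top v$.

A *rule* consists of a linear form $L=\sum_xL_xx$, a size $\kappa$ and a scale $\sigma$. Its example $z$ has component $\nu$ along $e_0$, and component $\kappa\sigma^2L_x/\sigma_x$ along each variable $x$. This example is on the margin of $e_0/\nu$, and
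$$z^\top v=\kappa\sigma^2L+\beta,\qquad\text{firing adds }\kappa L_x\sigma^2/\sigma_x^2\text{ to }x.\tag4$$
When $\beta$ is negligible, a sampled rule thus fires if $L<0$, and its firing increases $L$. With $\theta=1/(100m)$, the rules are as follows.

| Rule | Form $L$ | $\kappa$ | $\sigma$ |
|---|---|---|---|
| tick | $u$ | $1$ | $D^{-1}$ |
| peak | $c-u$ | $D^{-10}$ | $D^{-1}$ |
| ceiling, for each register $r$ | $(1+\theta)c-r$ | $1$ | $D^{-9}$ |
| floor, for each register $r$ | $r$ | $D^{-6}$ | $D^{-9}$ |
| erase, for each literal $\ell$ | $10u-a_\ell$ | $D^{-6}$ | $D^{-9}$ |
| copy, for each $j$ | $a_j+D^{-5}(1.3c-u-b_j)$ | $1$ | $D^{-9}$ |
| negate, for each $j$ | $a_{\bar j}+D^{-5}(0.8c-u+b_j)$ | $1$ | $D^{-9}$ |
| term, for each term $I$ of each $\Phi_j$ | $b_j+D^{-5}\big(u-0.2c+\sum_{\ell\in I}(c-a_\ell)\big)$ | $1$ | $D^{-9}$ |
| lift | $\xi+c/2-a_1/3$ | $D^{-28}$ | $1$ |
| up | $\xi$ | $1$ | $1$ |
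| down | $-\xi$ | $1$ | $1$ |

The copy, negate and term rules are called *gates*. A gate has the form $r+D^{-5}\Lambda$. When it fires, we say that it *sets* the register $r$.

There are two further examples. The *balance* example is $\nu e_0$. The *leak* example has no component along $e_0$, so it fires whenever it is sampled near $w^*$. Its components are chosen so that firing lowers
$$u\text{ by }D^{-8},\qquad c\text{ by }D^{-13},\qquad\text{each }b_j\text{ by }2D^{-8},\qquad\xi\text{ by }D^{-30}.$$

Let $q$ count the leak and all rules other than up and down. The training set contains these $q$ examples, $q$ copies of up, $q$ copies of down and $9q$ copies of balance, so $n=12q$.

The claims about the examples in (P1) are immediate. Appendix A proves that $w^*=e_0/\nu$ and that (P2) holds. By (4), no rule other than tick and peak moves $u$ or $c$ by more than $2D^{-16}$, and the lift lowers $a_1$ by $D^{-10}/3$.

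### 4.3 Fair runs

Let $\tau=D^{-30}$. A *run* is an evolution of the variables in which one example is sampled at each step. A sampled leak always fires. A sampled rule fires if $L<-\tau$, does not fire if $L>\tau$, and may do either otherwise.

A sequence of samples is *fair* if every window of $D$ steps contains each ordered pair of examples in consecutive positions, and contains at least $2D/3$ balance examples. Runs may be finite, in which case all assertions hold for as long as they last.

We use one elementary fact repeatedly, together with its mirror image.

**Lemma 1.** *Let $(x_t)$ be a real sequence. Suppose that a step from a value $\ge h$ ends at a value $\ge h-J$, that a step from a value $<h$ loses at most $\lambda$, and that any $D$ consecutive steps from values $<h$ gain at least $\Gamma>0$ in total. Then $x_t\ge\min\{x_0,h-J\}-D\lambda$ for all $t$. The sequence reaches $[h,\infty)$ within $D+D(h-x_0)_+/\Gamma$ steps, and stays at or above $h-J-D\lambda$ afterwards.*

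*Proof.* Cut each excursion below $h$ into blocks of $D$ steps. ∎

**Lemma 2.** *Consider a fair run whose variables are initially bounded by $R$ in absolute value. At all times after $(R+2^m)D^{O(1)}$ steps, all variables are $O(1)$, and $\xi$ is within $O(1/D)$ of one of the values $\frac\alpha3\pm\frac12$.*

*Proof.* We write "eventually" for "at all times after $(R+2^m)D^{O(1)}$ steps". Variables move by $O(1)$ per step, so the five arguments below can be applied one after another.

*Step 1: the clock.* Apart from ticks, a step lowers $u$ by at most $D^{-8}$ and raises it by at most $2D^{-16}$. Lemma 1 at level $-\tau$ shows that eventually $u\ge-2D^{-7}$. Without a tick, $u$ loses at least $D^{-8}/2$ every $D$ steps. So ticks keep occurring, each from a value in $[-2D^{-7},\tau]$.

Call the interval between two ticks a *round*. It lasts at most $3D^9$ steps. Within it, $u$ never rises by more than $6D^{-7}$, and the examples other than the leak move $u$ by at most $3/D$ in total. Hence
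$$D^{-8}\times(\text{number of leaks so far in the round})=1-u+O(1/D).\tag5$$

During a round, $c$ varies by at most $3/D$. The examples other than peak lower it by $(1+O(1/D))D^{-5}$ in total. If the round starts with $c>1+4/D$, then peak never fires. If it starts with $c<1-5/D$, then peak fires whenever it is sampled during the first $D^7$ steps, which contributes at least $D^{-4}$. Thus eventually $c=1+O(1/D)$.

*Step 2: a coarse bound on the registers.* Apart from its own gates and its ceiling, an example moves a register by at most $D^{-5}$. The firing of a ceiling leaves its register positive.

Suppose that all registers are bounded by $M\ge4$ in absolute value at some time. As long as they are bounded by $2M$, every gate satisfies $D^{-5}|\Lambda|+\tau\le h$, for some $h=O(mMD^{-5})$. A register below $-h$ is then set whenever one of its gates is sampled. A register above $h$ is never set. A register above $H=\max\{1+\frac32\theta,1+h\}$ is lowered by 1 whenever its ceiling is sampled.

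Apply Lemma 1 at the levels $-h$ and $H$, with $J=\lambda=D^{-5}$ and $\Gamma=1/2$. The bound $2M$ persists, and after $O(DM)$ steps all registers lie in $[-h-2D^{-4},H+2D^{-4}]$. We may then replace $M$ by $\max\{4,M/2\}$ and repeat. Eventually all registers lie in $[-O(D^{-4}),1+2\theta]$, and a register that has just been set equals $1+O(D^{-4})$.

*Step 3: a fine lower bound.* No register is set twice within a window of $D^5$ steps. Indeed, at most $3m$ gates fire before the first repetition. Until then, a register that has been set stays at $1+O(1/D)$, where neither its ceiling nor its gates can fire. So the window contains $D^4$ consecutive steps in which no gate fires.

During these steps, apply Lemma 1 to each register at level $-2D^{-6}$. An erase rule can fire only if $a_\ell\ge10u-\tau\ge-D^{-6}$. We can therefore take $J=\lambda=2D^{-8}$, and the floor gives $\Gamma=D^{-6}/2$. After $O(D^3)$ steps,
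$$r\ge-3D^{-6}\quad\text{for every register }r.\tag6$$

While (6) holds, a gate can fire only if $\Lambda\le4/D$. Registers are at most $1+2\theta$, and terms have at most $2m$ literals. This gives the following necessary conditions for firing:
$$\begin{array}{ll}\text{copy:}&u\ge0.27\text{ and }b_j\ge0.29,\\ \text{negate:}&u\ge0.79,\\ \text{term }I\text{:}&u\le0.25\text{ and }a_\ell\ge0.7\text{ for all }\ell\in I.\end{array}\tag7$$
In particular, gates lower only registers that are at least $0.29$. The hypotheses of Lemma 1 thus remain valid when gates resume firing. By induction, (6) and (7) hold from now on.

*Step 4: each round applies $\Phi$.* Say that a register is *at rest* if it is at most $2D^{-6}$. A gate whose register is at rest fires, when sampled, if $\Lambda<-4/D$. A register leaves rest only by being set or, in the case of $b_j$, through the push $D^{-5}$ from its negate gate.

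Split each round at the first time that $u<0.26$. By (7), no term fires in the first part, and no copy or negate gate fires in the second. We make four observations.

(i) *Every $a_\ell$ ends the round at rest.* If its floor fires in the second part, then it is at rest and remains so. Otherwise, apply Lemma 1 during the second part to $10u-a_\ell$, which starts positive. At level $-\tau$ we can take $J=\lambda=10D^{-8}$, so $a_\ell\le10u+O(D^{-7})$. The round ends with $u\le\tau$, which proves the claim.

(ii) *In each subsequent round, $a_\ell$ is at rest until it is set, and then equals $1+O(1/D)$ while $u\ge0.11$.* A register $b_j$ that is set loses at most $0.51$ before the round ends, by (5) and (7). So at most $m$ terms fire in a round. They and the lift move $a_\ell$ by $O(1/D)$ in total, and the erase rule cannot fire while $u\ge0.11$. In particular, $a_\ell$ is set at most once per round.

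(iii) *Every $b_j$ is at rest when the second part begins.* It starts the round at a value of at most $1.02$. By (ii), it receives at most two pushes of size $D^{-5}$, and by (7) it receives no upward push once $u<0.79$. By (5), the leak subtracts $2(1-u)+O(1/D)$. This brings it to rest before $u=0.4$.

(iv) *The register $b_j$ is set exactly if some term of $\Phi_j$ had all its registers set in the first part.* This condition is necessary by (7). For such a term, (ii) gives $\Lambda=u-0.2+O(m/D)$ in the second part, while $u\ge0.11$. So $b_j$ is set at $u=0.2+O(m/D)$.

By (5), the round therefore ends with $b_j=0.6X_j+O(m/D)$ for some $X\in\{0,1\}^m$, whatever happened earlier. Call $X$ the *result* of the round.

In the first part of the next round, we have $b_j=X_j(2u-1.4)_++O(m/D)$. Up to errors $O(m/D)$, there are two cases.

- If $X_j=1$, the copy gate starts with $\Lambda=-0.3$. The negate gate has $\Lambda=0.8-u+(2u-1.4)_+\ge0.1$ throughout this part.
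- If $X_j=0$, the negate gate starts with $\Lambda=-0.2$. The copy gate has $\Lambda\ge0.3$ throughout this part.

Hence $a_\ell$ is set exactly if the literal $\ell$ is true at $X$, and it is then set within the first $D$ steps. By (iv), the result of this round is $\Phi(X)$. After $2^m$ further rounds, every result has $X_1=\alpha$.

*Step 5: the output.* Let $\varphi=\frac\alpha3-\frac12$, and let $H_t=a_1/3-c/2$ be the threshold of the lift. By Step 4,
$$-\tfrac12-O(1/D)\le H_t\le\varphi+O(1/D).$$
Moreover, $H_t=\varphi+O(1/D)$ during at least $0.8D^8$ consecutive steps of each round. Lemma 1 at the levels $\pm\tau$ shows that eventually $-1-2D^{-29}\le\xi\le1+\tau$.

Suppose that $\xi\equiv\psi\pmod 1$ with $-1+\tau<\psi<-0.1$. Then $\xi\in\{\psi,\psi+1\}$, and the lift can fire only if $\psi\le H_t+\tau$. Right after down is sampled, we have $\xi=\psi$. By fairness, the lift therefore fires in every window of $D$ steps throughout which $\psi<H_t-\tau$.

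The lift must fire within $D^{O(1)}$ steps. Otherwise only the leak would change $\xi$ modulo 1, and it would carry $\psi$ slowly through $[-0.9,-0.6]$, where the lift does fire. Just after this firing,
$$-1+D^{-28}/2\le\xi\le\varphi+O(1/D).$$
From then on, let $\psi$ be this value plus all later increments of $\xi$ due to the lift and the leak. Lemma 1 at level $-0.6$, with $J=\lambda=D^{-30}$, keeps $\psi$ above $-1+\tau$. The condition for the lift to fire keeps $\psi\le\varphi+O(1/D)$.

In one round, $\psi$ moves by at most $3D^{-19}$ and loses at most $2D^{-22}$ to the leak. If it starts below $\varphi$ by more than a large constant times $1/D$, it gains at least $D^{-21}/2$ from the lift. Hence eventually $\psi=\varphi+O(1/D)$, with $\xi\in\{\psi,\psi+1\}$. ∎

Independent samples are fair for far longer than the recovery time in Lemma 2. Appendix B uses this to deduce (P3), which completes the proof of the theorem.

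## 5 Discussion

- The closest earlier work is by Chatziafratis, Roughgarden and Wang [4]. They show that online gradient descent for the SVM can encode polynomial-space computations when the examples are presented in a prescribed order. The idea of an example that reads one coordinate and writes another comes from their paper. There, the order of the examples supplies the program. Here the order is random, the step sizes vanish and errors occur infinitely often, so the data must supply their own clock and recover from any state. This recovery is what makes the convergence rate itself hard to compute. Abbe and Sandon [5] emulate algorithms by stochastic gradient descent, using specially designed non-convex networks.

- Two banks of registers, with a separate wire for each literal, are standard in clocked circuit design. The restarting counter is folklore. The moment bound in Appendix A is the drift argument of Hajek [6].

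- Much more is now known about the worst case than in [1]. The last iterate has rate $(\log t)/t$ [7, 8], and no predetermined step-size sequence improves on this at all times [9]. For step sizes proportional to $1/t$ and optimal averaging weights, Zhu, Zhang and Xia [10] identify the constant $\pi^2/8$. These results concern suprema over classes of problems. The theorem rules out an efficiently computable refinement that is tight on each SVM, even up to a polynomial factor, unless P = PSPACE.

- The asymptotic statement extends to other schemes tested in [1]. For $\gamma_t=1/(\mu t)$, the factor $1-1/t$ disappears from (1) for $t\ge2$, and the same proof gives both constants halved. For the step sizes (c) and weights $(t+1)^2$, summation by parts replaces $\alpha/9$ by $\alpha/12$.

- With $w_0=0$ and $T$ given in binary, distinguishing $\bar C_T\ge1/10$ from $\bar C_T\le1/100$ is PSPACE-complete. Indeed, $\frac\mu2t(t+1)w_t=\sum_{s\le t}s\chi_sz_{i_s}$ has polynomially many bits, and the average need only be kept to polynomially many digits. Repeated simulation then estimates $\bar C_T$ in randomized polynomial space, which equals PSPACE [11].

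- Our instances are far from typical. The exponents are large, and there are more distinct examples on the margin than dimensions. We have also not shown that $\bar C_T$ converges. Does the constant become tractable when the examples on the margin are linearly independent?

## A Finite variance bound for the rescaled error

Define $P$ as in Section 3, using the candidate $w^*=e_0/\nu$, and write $x_-=\max\{-x,0\}$. The derivative of $P$ at $w^*$ in the direction $v$ is
$$\frac\beta2+\frac34\beta_-+\frac1n\Big[\sum_{\text{rules}}(\kappa\sigma^2L+\beta)_-+D^{-10}u+D^{-15}c+2D^{-26}\sum_jb_j+D^{-30}\xi\Big],$$
where rules are counted with multiplicity. There are fewer than $n/4$ of them, and $(x+\beta)_-\ge x_--\beta_+$. So the derivative is at least $|\beta|/4$ plus $1/n$ times the bracket evaluated at $\beta=0$.

We bound that bracket in groups, giving each group its share of the linear terms.

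- Tick and peak give, using $c_-\le(c-u)_-+u_-$,
$$D^{-2}\big[u_-+D^{-10}(c-u)_-+D^{-8}u+D^{-13}c\big]\ge D^{-15}(|u|+|c|).$$
- The floor and ceiling of a register $r$ give at least
$$D^{-18}\big[(D^{-6}-2D^{-8})r_-+(r-(1+\theta)c)_+\big]\ge\tfrac12D^{-24}(|r|-2|c|).$$
- Up and down give at least $|\xi|/2$.

The remaining rules contribute nonnegative amounts. The bracket is thus at least $\frac12D^{-24}$ times the sum of the absolute values of the variables. All scales are at most 1, so convexity gives
$$P(w^*+v)-P(w^*)\ge\rho\|v\|,\qquad\rho=D^{-31}.$$
In particular, $w^*$ minimizes $f$.

Now write (1) as $v_t=v'+\Delta$, with $v'=(1-1/t)v_{t-1}$ and $\|\Delta\|\le2$. The vector $-\mathbb E(\Delta\mid\mathcal F_{t-1})$ is a subgradient of $P$ at $w_{t-1}$. Hence $\mathbb E(v'^\top\Delta\mid\mathcal F_{t-1})\le-\rho\|v'\|$.

If $\|v'\|\ge4/\rho$, then
$$\|v_t\|-\|v'\|\le\frac{v'^\top\Delta+2}{\|v'\|}.$$
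So this difference has conditional mean at most $-\rho/2$, and its absolute value is at most 2. If $\|v'\|<4/\rho$, then $\exp(\rho\|v_t\|/16)\le2$. Using $\exp(x)\le1+x+x^2$ for $|x|\le1$, we obtain
$$\mathbb E\exp(\rho\|v_t\|/16)\le\Big(1-\frac{\rho^2}{64}\Big)\mathbb E\exp(\rho\|v_{t-1}\|/16)+2.$$
Since $\|v_1\|\le2$, the left side is at most $128/\rho^2$ for all $t\ge1$. Therefore $\mathbb E\|v_t\|^2=O(\rho^{-4})$, which is (P2).

## B From fair runs to independent sampling

Let $R=D^{126}$ and $N=2^mD^K$, where $K$ is a large absolute constant. For $t>N$, let $E_t$ be the event that $\|v_{t-N}\|\le R$ and that the samples at times $t-N+1,\dots,t$ are fair.

We use (P2) for the first condition. For fairness, we use disjoint pairs of steps and Hoeffding's inequality. This gives
$$\mathbb P(E_t^c)\le O(D^{-128})+N\big[n^2(1-n^{-2})^{\lfloor D/2\rfloor}+\exp(-D/72)\big]=O(D^{-128}),$$
where the last step holds because $m\le n\le D^{1/4}$.

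Assume that $E_t$ holds. Let $\tilde v$ start from $v_{t-N}$ and receive the same increments $\chi_sz_{i_s}-\mu w^*$ as $v$, without the factors $1-1/s$. Throughout the window,
$$\|v\|\le R+2N,\qquad\|v-\tilde v\|\le\frac{N(R+2N)}{t-N}.$$
For $t\ge t_0=4^mD^{O(1)}$, the second bound is at most $\nu^2/2$. For such $t$, the iterates are also close enough to $w^*$ that the leak always fires.

The quantity $\tilde\beta=\nu e_0^\top\tilde v$ gains $\nu^2/2$ when a rule or a balance example fires, and loses $\nu^2/2$ at every other step. A sampled balance example fires if $\tilde\beta<-\nu^2$, and does not fire if $\tilde\beta>\nu^2$. Balance examples fill at least two thirds of each window of $D$ steps. Lemma 1 therefore gives $|\tilde\beta|=O(D\nu^2)$ after $D^{O(1)}$ steps.

Every rule has $\kappa\sigma^2\ge D^{-28}$. By (4), from then on each rule compares $L(\tilde v)$ with a threshold of size $O(D^{-31})\le\tau$. So the variables of $\tilde v$ follow a fair run, started from values of size $D^{O(1)}$. If $K$ is large enough, the conclusion of Lemma 2 holds at time $t$.

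All variables other than $\xi$ have scale at most $1/D$, the registers have scale $D^{-9}$, and $|e_0^\top\tilde v|=O(D\nu)$. Hence $v_t\in\mathcal G$ on $E_t$. Finally, the Cauchy–Schwarz inequality and (P2) give
$$\mathbb E\big[(1+\|v_t\|)1_{v_t\notin\mathcal G}\big]=O(D^{62})\cdot O(D^{-64}),$$
which implies (P3).
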